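# Parallel capacity and cascades of transitions in extensively loaded immune networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium of the immune network of Agliari et al., a Hopfield model whose patterns have a fixed fraction $d$ of blank entries, when the ratio $\alpha$ of B-clones to helper clones is positive. For $d\le 2/3$, at any positive load and any noise level, only finitely many patterns are retrieved, and every nonzero overlap is at least $\sqrt{\alpha/(2+\alpha)}$ times the largest. For $0<d<1/2$, small $\alpha$ and noise $O(\sqrt\alpha)$, the number of patterns retrieved in parallel is $\log(1/\alpha)/(2\log(1/d))+O(1)$, and a weak lymphocytosis acts to leading order as an additional load. At zero noise and for every $0<d<2/3$, the overlaps have infinitely many discontinuities as $\alpha\downarrow0$. If moreover $d$ is small enough, the number of retrieved patterns changes by one at loads asymptotic to a geometric sequence of ratio $d^2$. Replica symmetry is not assumed.

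## I. Introduction

A host is rarely attacked by one pathogen at a time, so an adaptive immune system has to conduct several responses together. Each response is carried out by a clone of B-cells, which expands when helper T-cells send it a coherent set of cytokines. All B-clones draw on the same helpers. One therefore wants to know how many responses the helpers can sustain, and how this ability is lost as the repertoire grows or becomes deranged.

Agliari, Barra, Bartolucci, Galluzzi, Guerra and Moauro [1] described this system as a diluted bipartite spin glass, equivalent to a Hopfield network with a fraction $d$ of blank pattern entries (see also [2, 3]). The helpers left free by one pattern can serve a second, and so on. This leads to their *parallel ansatz* for the overlaps,
$$m^*_k=(1-d)d^{k-1},\qquad k\ge1. \tag{1}$$
They worked at vanishing load $\alpha$, modelled lymphocytosis by a random field, and singled out the saturated case $\alpha>0$ as the next problem. Later studies reached extensive loads by letting $d\to1$ with the size of the system, using replica and cavity computations [4–6]. On the rigorous side, the undiluted model was recently solved by Ali, Boursier, Chen, Ho, Issa and Mourrat [7] (see also [8, 9]). There, one condensed pattern suffices to compute the free energy.

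Here we keep $d$ fixed, take $\alpha>0$, and count the retrieved patterns. The signal-to-noise analysis of [1] suggests that pattern $k$ is in danger once its signal $d^k$ falls to the level $\sqrt\alpha$ of the cross-talk. It does not show that the equilibrium is close to (1), nor whether the later overlaps vanish or merely become small. We prove that they vanish, and that they do so discontinuously. For $d<1/2$ we determine the number of surviving patterns up to an additive constant. For small $d$ and zero noise we determine it exactly, outside windows of vanishing relative width.

Sec. II presents the model and the results, and Sec. III replaces the non-retrieved patterns by Gaussian ones. Sec. IV proves that overlaps obey an all-or-none law. Sec. V proves that the parallel ansatz is stable at all scales, and Sec. VI counts the retrieved patterns. Sec. VII discusses lymphocytosis and open questions. A technical proof is left to the Appendix.

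## II. The model: features and main results

There are $H$ helper clones, with states $h_i=\pm1$, and $B$ B-clones. Put $p=1-d$. The cytokines $\xi_i^\mu$ are independent, equal to $0$ with probability $d$ and to each of $\pm1$ with probability $p/2$. We write $\langle v,h\rangle=H^{-1}\sum_iv_ih_i$, so the overlaps are $m_\mu(h)=\langle\xi^\mu,h\rangle$. The Euclidean or $\ell^2$ norm is $|\cdot|$.

If clone $\mu$ has size $b_\mu$ and reference size $b_{0,\mu}$, the Hamiltonian of [1] is
$$\tfrac12\sum_\mu(b_\mu-b_{0,\mu})^2-\sqrt H\sum_\mu b_\mu m_\mu .$$
We integrate out the $b_\mu$ and add the independent standard Gaussian field $\eta$ used in [1]. Up to a constant, the resulting Hamiltonian is $-Hu(h)$, where
$$u(h)=\tfrac12|m(h)+A|^2+a\langle\eta,h\rangle,\qquad A_\mu=b_{0,\mu}/\sqrt H. \tag{2}$$
We let $H,B\to\infty$ with $B/H\to\alpha\in[0,\infty)$. Lymphocytosis is spread over many clones: $A=b\nu$, where $b\ge0$ and $\nu$ is a deterministic unit vector with $\max_\mu|\nu_\mu|\to0$. A change of $A$ that is $o(1)$ in norm affects none of the arguments.

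At noise level $T>0$ the Gibbs weights are proportional to $e^{Hu(h)/T}$, and the pressure is
$$\mathcal P[u]=\frac TH\log\sum_he^{Hu(h)/T},\qquad P_H=\mathbb E\,\mathcal P[u].$$
At $T=0$ we set $\mathcal P[u]=\max u$ and use the uniform measure on the maximizers.

Draw $h$ from the Gibbs measure. Let $x(h)\in[0,1]^{\mathbb N}$ list the numbers $|m_\mu(h)|$ in nonincreasing order, followed by zeros. An **equilibrium profile** is a point $x$ in the support of a subsequential limit of the disorder-averaged law of $x(h)$, in the product topology. By compactness, equilibrium profiles exist and $x(h)$ approaches the set of them in probability. The number of patterns retrieved in parallel is
$$K=K(x)=\#\{k:x_k>0\}.$$

**Theorem 1 (all-or-none law).** *Let $0\le d\le2/3$, and let $\alpha,b,a,T\ge0$ be arbitrary. For every equilibrium profile and every $k\ge2$,*
$$x_k=0\qquad\text{or}\qquad x_k^2\ge\frac{b^2+\alpha x_1^2}{2+\alpha}.$$
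*In particular, $K<\infty$ whenever $\alpha+b>0$.*

The other results involve the quantities
$$s=\sqrt{p\alpha+b^2},\qquad \varepsilon=s+a+T,\qquad P_*=\tfrac12|m^*|^2=\frac{p}{2(1+d)} .$$

**Theorem 2 (parallel capacity).** *Let $0<d<1/2$. There are $C,\varepsilon_0>0$, depending only on $d$, such that the following holds for $s>0$ and $\varepsilon\le\varepsilon_0$. Every equilibrium profile satisfies $|x-m^*|\le C\varepsilon$, its nonzero entries are at least $s/2$, and*
$$\frac{\log(1/\varepsilon)}{\log(1/d)}-C\ \le\ K\ \le\ \frac{\log(1/\varepsilon)}{\log(1/d)}+C\,\frac{\varepsilon^2}{s^2}. \tag{3}$$
*Moreover,*
$$\limsup_{H\to\infty}|P_H-P_*-\mathcal G(s,a,T)|\le C\varepsilon^3, \tag{4}$$
*for a function $\mathcal G$ with $s^2/2\le\mathcal G\le C\varepsilon^2$ and $\mathcal G(ds,da,dT)=d^2\mathcal G(s,a,T)$.*

When $b=0$ and $a+T=O(\sqrt\alpha)$, Eq. (3) is the law stated in the abstract.

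**Theorem 3 (the staircase).** *There is $d_0>0$ such that, for each $0<d\le d_0$, some $s_*=s_*(d)>0$ has the following property. Let $a=T=0$ and $0<\gamma<1/2$. For all sufficiently large $n$, every equilibrium profile has*
$$K=n\qquad\text{if}\qquad(1+\gamma)s_*d^{\,n}\le s\le(1-\gamma)s_*d^{\,n-1},$$
*and $K\in\{n,n+1\}$ if $|s/(s_*d^n)-1|<\gamma$. The function $\mathcal G(\cdot,0,0)$ has a corner at every point $s_*d^n$.*

**Theorem 4 (larger dilution).** *Let $1/2\le d<2/3$ and $0<\varepsilon\le1$. Every equilibrium profile has*
$$K\ge\frac{\log(1/\varepsilon)}{8\log(1/d)}-C(d).$$

**Corollary.** *Let $0<d<2/3$ and $a=b=T=0$. However one selects an equilibrium profile $x(\alpha)$ for each $\alpha>0$, the selection has infinitely many discontinuities, accumulating at $\alpha=0$.*

*Proof.* By Theorems 2 and 4, $K\to\infty$ as $\alpha\downarrow0$. Suppose the selection is continuous on $(0,\alpha_0)$, and shrink this interval so that $x_1>0$ on it. By Theorem 1, each set $\{\alpha:x_k(\alpha)=0\}$ is open and closed. Hence $K$ is a finite constant on the interval, a contradiction. ∎

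## III. Getting rid of the non-retrieved patterns

### A. The Gaussian background

We use concentration in the following standard form [10, 11]. An $H\times B$ matrix with independent centred ternary or Gaussian entries has operator norm above $t\sqrt H$ with probability at most $e^{-ct^2H}$, for large $t$. On the convex set where this norm is at most $t\sqrt H$, the random pressures below are convex and $O(H^{-1/2})$-Lipschitz in the disorder. Talagrand's convex concentration inequality and Gaussian concentration apply to a convex Lipschitz extension. Each pressure therefore deviates from its mean by more than a fixed amount with probability at most $e^{-cH}$.

In particular, a finite net gives
$$\mathbb E\mathcal P[\max_ru_r]=\max_r\mathbb E\mathcal P[u_r]+o(1) \tag{5}$$
for the Lipschitz families used below, in which $r$ can be restricted to a bounded subset of $\mathbb R$ or $\mathbb R^2$.

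Let $\mathcal X$ be the cone of nonnegative nonincreasing sequences in $\ell^2$. For $x\in\ell^2$ let $S_x=\sum_kx_k\xi_k$, where the $\xi_k$ are independent cytokine variables. Let $\mathbf S_x=\sum_kx_k\xi^k\in\mathbb R^H$ consist of $H$ independent copies of $S_x$. Let $W$ be an independent $H\times B$ matrix of independent $\mathcal N(0,p)$ entries, and put $g(h)=W^{\mathsf T}h/H$. Define
$$F_H(x)=\mathbb E\,\mathcal P\Big[\langle\mathbf S_x+a\eta,h\rangle+\tfrac12|g(h)+A|^2\Big]-\tfrac12|x|^2 .$$
The first term is $1$-Lipschitz in $x$ and bounded at $x=0$. So any subsequence can be refined until $F_H$ converges pointwise to some $F$ and the law of $x(h)$ converges. We work along such a subsequence.

**Proposition 1.** *$P_H\to\max F$. Every point in the support of the limiting law of $x(h)$ lies in $\mathcal X$ and maximizes $F$ over $\ell^2$.*

For $d=a=b=0$, this reduction of the pressure is due to [7, Theorem 1.4]. The Appendix adapts their strategy to our setting and to the profiles.

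We shall twice split $W$ along a unit vector $w\in\mathbb R^H$ independent of it:
$$g(h)=\langle w,h\rangle\,W^{\mathsf T}w+(W^\perp)^{\mathsf T}h/H,\qquad W^\perp=(I-ww^{\mathsf T})W. \tag{6}$$
Given $w$, the vector $W^{\mathsf T}w$ is $\mathcal N(0,pI_B)$ and independent of $W^\perp$. In any orthonormal basis of $\mathbb R^B$ chosen as a function of $W^{\mathsf T}w$, the columns of $W^\perp$ remain independent. Each is $\sqrt p$ times a standard Gaussian vector, up to an error whose norm is $O(1)$ in every moment.

### B. One-site bounds

Let $G$ and $\eta$ be standard Gaussian, and let $\zeta$ have density $1/(2\cosh^2 y)$, all independent of each other and of the $\xi_k$. Then $\mathbb E|y+T\zeta|=T\log(2\cosh(y/T))$, and $\operatorname{sign}(y+T\zeta)$ has the law of a spin in the field $y$. Put
$$S=S_x+\sqrt p\,rG,\qquad Z=a\eta+T\zeta,$$
$$\Psi(x,r)=\mathbb E|S+Z|-\tfrac12(|x|^2+r^2)+sr. \tag{7}$$

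**Proposition 2.** *For all $x\in\ell^2$ and $r\ge0$,*
$$\Psi(x,r)-2rs\,\mathbb P\big(|S_x|\le|\sqrt p\,rG+Z|\big)\ \le\ F(x)\ \le\ \max_{r'\ge0}\Psi(x,r'). \tag{8}$$

*Proof.* We have
$$\tfrac12|g+A|^2=\max_{r\ge0,\ |z|=1}\big[rz\cdot(g+A)-r^2/2\big].$$

For the upper bound, fix $r$ by (5) and assume $T>0$; the case $T=0$ follows by continuity. With independent standard Gaussian vectors $\mathbf G,\mathbf G'$, compare
$$X_{h,z}=z\cdot g(h)\qquad\text{and}\qquad Y_{h,z}=\sqrt p\,\big(\langle\mathbf G,h\rangle+z\cdot\mathbf G'/\sqrt H\big).$$
If $q=\langle h,h'\rangle$ and $q'=z\cdot z'$, their mean square increments satisfy
$$\tfrac{2p}H(1-qq')\le\tfrac{2p}H(2-q-q').$$
Restrict $z$ to a finite set, and replace the maximum over $z$ by $\beta^{-1}\log\sum_z e^{\beta(\cdot)}$ with $\beta\ge H/T$. As a function of the array $X$, the pressure then has first derivatives of constant sum and nonpositive mixed second derivatives. Gaussian interpolation, as in the proof of the Sudakov–Fernique inequality [12], shows that its mean does not decrease when $X$ is replaced by $Y$. (See [13] for this comparison applied to Hopfield ground states.)

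Now remove both approximations. For $Y$ the variables $h$ and $z$ decouple, and $\mathbb E|A+\sqrt{p/H}\,\mathbf G'|\le s+o(1)$. This gives the upper bound.

For the lower bound, let $h^*_i$ be the sign of $(\mathbf S_x)_i$, with $\operatorname{sign}0=1$, and use (6) with $w=h^*/\sqrt H$. We have $|g(h^*)|\to\sqrt{p\alpha}\le s$ and $|g(h^*)+A|\to s$. If $z$ is the direction of $g(h^*)+A$, then uniformly in $h$,
$$z\cdot(g(h)+A)\ge s-s(1-\langle h^*,h\rangle)+\sqrt p\,\langle\mathbf G,h\rangle-o(1),$$
with $\mathbf G$ independent of $\mathbf S_x$ and $\eta$. Apply Jensen's inequality under the product Gibbs measure of the field $\mathbf S_x+\sqrt p\,r\mathbf G+a\eta$. Under this measure, $h_i\ne h_i^*$ has probability at most $\mathbb P(|S_x|\le|\sqrt p\,rG+Z|)$. ∎

## IV. An all-or-none law for the overlaps

We shall show that a weakly retrieved pattern can be traded, at a profit, for a stronger Gaussian background. This requires a convex comparison whose cost in variance is optimal to first order. Domination of a subgaussian variable by a constant multiple of a Gaussian [14] would not suffice.

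**Lemma 1.** *Let $Y$ be symmetric and independent of $G$, with $\mathbb Ee^{tY}\le e^{\theta t^2/2}$ for all $t$, where $0<\theta<1$. Then $\mathbb Ef(Y+G)\le\mathbb Ef(G/\sqrt{1-\theta})$ for every convex Lipschitz $f$.*

*Proof.* Let $\varphi$ be the standard Gaussian density, $\ell(t)=\mathbb E(G-t)_+$ and $k_Y(y)=\mathbb E(Y-|y|)_+$. For smooth $f$, Taylor's formula gives $\mathbb Ef(Y)-f(0)=\int f''k_Y$. Since $\ell''=\varphi$,
$$\mathbb E(Y+G-t)_+-\ell(t)=\varphi(t)\int e^{ty-y^2/2}k_Y(y)\,dy. \tag{9}$$
Put $w=\sqrt\theta$ and $v=w/\sqrt{1-\theta}$, so that $w^{-2}=v^{-2}+1$. For $t\neq0$, the same formula gives
$$\int e^{ty-y^2/2}k_Y\,dy\le\int e^{ty}k_Y\,dy=\frac{\mathbb Ee^{tY}-1}{t^2}\le\int e^{ty}k_{wG}\,dy .$$
The function $e^{z^2/2}\ell(z)=\int_0^\infty ye^{-yz}\varphi(y)\,dy$ is decreasing. Hence
$$k_{wG}(y)=w\,\ell(|y|/w)\le v\,e^{-y^2/2}\ell(|y|/v)=e^{-y^2/2}k_{vG}(y).$$
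So (9) does not decrease when $Y$ is replaced by a centred Gaussian of variance $v^2$. The means agree, so the comparison extends from the functions $(\cdot-t)_+$ to all convex Lipschitz functions. Finally, $1+v^2=1/(1-\theta)$. ∎

For $p\ge1/3$ we have $\mathbb Ee^{t\xi}=d+p\cosh t\le e^{pt^2/2}$, term by term, because $(2n-1)!!\ge3^{n-1}$. Lemma 1 therefore gives, in convex order,
$$y\xi+\sqrt p\,rG\ \preceq\ \sqrt p\,\frac{r}{\sqrt{1-y^2/r^2}}\,G,\qquad0<y<r. \tag{10}$$

*Proof of Theorem 1.* In the definition of $F$ we may take $\xi^1$ to be a fixed vector with $\lfloor pH\rfloor$ ones and zeros elsewhere. Indeed, the law of the remaining disorder is invariant under permutations and sign changes of the sites, and altering $o(H)$ entries of $\xi^1$ costs $o(1)$.

Use (6) with $w=\xi^1/|\xi^1|$. The vector $W^{\mathsf T}w/|\xi^1|$ has norm $\sqrt\alpha+o(1)$ and component $o(1)$ along $\nu$. Choose a basis starting with $\nu$ and with the direction of the part of $W^{\mathsf T}w$ orthogonal to $\nu$. Uniformly in $h$,
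$$\tfrac12|g+A|^2=\tfrac12\big(b+\sqrt p\langle\mathbf G^1,h\rangle\big)^2+\tfrac12\big(\sqrt\alpha\langle\xi^1,h\rangle+\sqrt p\langle\mathbf G^2,h\rangle\big)^2+Q(h)+o(1).$$
Here $Q(h)=Q(-h)$ collects the other $B-2$ coordinates, and $\mathbf G^1,\mathbf G^2,Q$ are independent. Along a further subsequence, let
$$\Lambda(y,r)=\lim\mathbb E\mathcal P\big[\langle\mathbf S_y+\sqrt p\,r\mathbf G+a\eta,h\rangle+Q(h)\big].$$
This function is even and convex in $y_1$, and also in $r$. It is therefore nondecreasing in $|y_1|$ and in $|r|$. Linearize the two squares and use (5). With $\mathbf e_1=(1,0,\dots)$, we obtain
$$F(x)=\max_{\mathbf r\in\mathbb R^2}\Big\{\Lambda(x+\sqrt\alpha\,r_2\mathbf e_1,|\mathbf r|)+br_1-\tfrac12|\mathbf r|^2\Big\}-\tfrac12|x|^2. \tag{11}$$

Let $x$ be an equilibrium profile. By monotonicity we can choose a maximizer $\mathbf r$ with $r_1,r_2\ge0$. Put
$$r=|\mathbf r|,\qquad y=x+\sqrt\alpha\,r_2\mathbf e_1,\qquad\mathbf v=(b,\sqrt\alpha\,x_1),\qquad v=|\mathbf v|.$$
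We may assume $v>0$. Take any $\mathbf r'$, of norm $r'$, and any $y'$ with $y'_1=y_1$. Proposition 1 gives $F(y'-\sqrt\alpha\,r_2'\mathbf e_1)\le F(x)$. By (11), this implies
$$\Lambda(y',r')-\Lambda(y,r)+\tfrac12\sum_{k\ge2}(y_k^2-y_k'^2)+\mathbf v\cdot(\mathbf r'-\mathbf r)\le\tfrac\alpha2|\mathbf r'-\mathbf r|^2+\tfrac12(r'^2-r^2). \tag{12}$$

First take $y'=y$. A small step along $\mathbf v$ excludes $\mathbf r=0$. Small rotations show that $\mathbf r$ is parallel to $\mathbf v$. Both lie in the first quadrant, so they point the same way. A small outward step then gives $r\ge v$.

Now let $k\ge2$, $x_k>0$ and $\theta=x_k^2/r^2$. If $\theta>1/2$, then $x_k^2>v^2/2$, as required. Otherwise, obtain $y'$ from $y$ by setting its $k$-th entry to zero, and take $\mathbf r'=\mathbf r/\sqrt{1-\theta}$. The pressure is convex in the field at each site. Applying (10) site by site gives $\Lambda(y',r')\ge\Lambda(y,r)$. Also,
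$$r\theta/2\le r'-r\le r\theta,\qquad r'^2-r^2-x_k^2=\frac{r^2\theta^2}{1-\theta}\le2r^2\theta^2 .$$
Thus (12) yields $vr\theta/2\le(1+\alpha/2)r^2\theta^2$, that is,
$$x_k^2=r^2\theta\ge\frac{vr}{2+\alpha}\ge\frac{v^2}{2+\alpha}.$$
Since $x\in\ell^2$, the finiteness of $K$ follows. ∎

## V. Stability of the parallel ansatz

In this section $0<d<1/2$ and $\rho=1-2d$. Let $\Psi_0$ denote (7) with $s=a=T=0$, and put
$$\Theta^2=|x-m^*|^2+r^2 .$$

**Proposition 3.** *There is $\kappa=\kappa(d)>0$ such that $\Psi_0(x,r)\le P_*-\kappa\Theta^2$ for all $x\in\mathcal X$ and $r\ge0$. It can be chosen bounded away from zero as $d\to0$.*

### A. Signal and noise at each level

Let $L$ be the first index with $\xi_L\ne0$, so that $\mathbb P(L=l)=m_l^*$. Put
$$R_l=\sum_{k>l}x_k\xi_k+\sqrt p\,rG,\qquad D_l=\mathbb E(R_l-x_l)_+,\qquad D=2\sum_lm_l^*D_l .$$
Given $L=l$, the variable $\xi_LS$ has the law of $x_l-R_l$. Hence $\mathbb E|S|=m^*\cdot x+D$, and for every $x\in\ell^2$,
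$$P_*-\Psi_0=\tfrac12\Theta^2-D. \tag{13}$$
Since $m_l^*-\sum_{k>l}m_k^*=\rho d^{l-1}$, we have
$$R_l-x_l\le V_l-\rho d^{l-1},\qquad V_l=\sum_{k>l}(x_k-m_k^*)\xi_k+\sqrt p\,rG-(x_l-m_l^*). \tag{14}$$
Here $\mathbb EV_l^2\le\Theta^2$ and $\mathbb EV_l^4\le3\Theta^4$. Using $(v-t)_+\le v^4/(3t^3)$ for $t>0$, we get
$$m_l^*D_l\le\min\big(d^{l-1}\Theta,\ \rho^{-3}d^{-2(l-1)}\Theta^4\big). \tag{15}$$
Eq. (14) and Markov's inequality also give, for $t\ge0$,
$$\mathbb P(|S|\le t)\le\sum_ld^{l-1}\min\Big(1,\frac{(t+\Theta)^2}{\rho^2d^{2(l-1)}}\Big)\le C(t+\Theta). \tag{16}$$

### B. Three coupled copies

We borrow Kalai's Fourier approach to the Condorcet paradox [15] (see [16] for its quantitative development). The patterns play the role of voters who may abstain.

Define a triple $(\xi,\xi',\xi'')$ that equals:

- $(0,0,0)$ with probability $d^2$;
- each of the six permutations of $(1,-1,0)$ with probability $pd/2$;
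- each of the six nonconstant vectors in $\{\pm1\}^3$ with probability $p\rho/6$.

The triple is exchangeable and its marginals have the cytokine law. With $\tau=(1+d)/3<1/2$,
$$\mathbb E[\xi'\mid\xi]=-\tau\xi,\qquad\mathbb E[\xi'^2-p\mid\xi]=0 .$$
Take an independent triple for each index $k$, and standard Gaussians $(G,G',G'')$ with pair correlations $-\tau$. The Gaussian vector is nondegenerate. We obtain three copies $S,S',S''$. Let
$$\Pi(x,r)=\mathbb P(S>0,\ S'>0,\ S''>0).$$

**Lemma 2.** $P_*-\Psi_0(x,r)\ge4P_*\Pi(x,r)$.

*Proof.* Let $f=\operatorname{sign}S$, now with $\operatorname{sign}0=0$, and let $f',f''$ be its copies. Put
$$N=\sum_k(\mathbb Ef\xi_k)^2+p(\mathbb EfG)^2 .$$
Since $\mathbb E|S|=\mathbb EfS$, completing the square gives $\Psi_0\le N/2$.

Expand $f$ in products of the orthonormal polynomials of the $\xi_k$ and of $G$. These products diagonalize the pair coupling. The eigenvalues are $1,-\tau,0$ for each $\xi_k$, and $(-\tau)^n$ for the Hermite polynomials. As $f$ is odd, only products of odd total degree occur, and their eigenvalues are nonpositive. Keeping only degree one,
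$$\mathbb Eff'\le-\frac{\tau N}{p}=-\frac{N}{6P_*}.$$
On the other hand,
$$1+ff'+ff''+f'f''=\tfrac12(1+f)(1+f')(1+f'')+\tfrac12(1-f)(1-f')(1-f'')$$
has mean at least $4\Pi$. Thus $1-N/(2P_*)\ge4\Pi$. ∎

We shall use the following compactness property. A bounded sequence of pairs $(x,r)\in\mathcal X\times[0,\infty)$ has a subsequence along which
$$x_k\to\bar x_k\ \text{ for every }k,\qquad|x|^2+r^2\to|\bar x|^2+\bar r^2, \tag{17}$$
for some $\bar x\in\mathcal X$ and $\bar r\ge0$. Since $x_k\le C/\sqrt k$, the central limit theorem shows that $R_1$ and $(S,S',S'')$ converge in law to the variables associated with $(\bar x,\bar r)$. Second moments are bounded, so $D_1$ and $\mathbb E|S|$ converge, while $\Pi$ is lower semicontinuous. The same holds if $d\to0$ along the sequence, with $\pm1$ signs in the limit.

**Lemma 3.** *For fixed $d$, the function $\Pi$ is bounded away from zero on every bounded subset of $\mathcal X\times[0,\infty)$ on which $D_1$ is bounded away from zero.*

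*Proof.* By compactness, it suffices to show that $D_1>0$ implies $\Pi>0$. For $r>0$ this follows from the nondegeneracy of the Gaussian triple.

For $r=0$, the condition $D_1>0$ gives a least $n$ with $x_2+\dots+x_n>x_1$, and $n\ge3$. The numbers $x_1$, $x_2+\dots+x_{n-1}$ and $x_n$ satisfy all three strict triangle inequalities. Give the three corresponding groups of indices the triples $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. All three partial sums are then positive. Give the next $n'$ indices the blank triple. For large $n'$, the remaining terms preserve positivity with probability at least $1/2$. The whole event has positive probability. ∎

### C. Proof of Proposition 3

By (13) and (15), we may assume $\Theta>0$ and $D>\Theta^2/4$. Let $M=64\rho^{-3}$. By (15), the indices with $d^{l-1}/\Theta\notin[1/M,M]$ contribute at most $\Theta^2/8$ to $D$. At most $1+2\log_2M$ indices remain, so one of them has $D_l\ge c\,d^{l-1}$.

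For this $l$, the rescaled tail $((x_l,x_{l+1},\dots),r)/d^{l-1}$ has norm at most $1+M$, and its $D_1$ is at least $c$. Lemma 3 applies to it. Requiring the first $l-1$ triples to be blank, we find
$$\Pi(x,r)\ge c'd^{2(l-1)}\ge c'\Theta^2/M^2 .$$
Lemma 2 now gives the inequality.

Suppose next that $(P_*-\Psi_0)/\Theta^2\to0$ along a sequence with $d\to0$. Then $D/\Theta^2\to1/2$. Choose $l$ as above. By (15), all other indices together contribute $o(\Theta^2)$. Pass to a limit (17) of the rescaled tails. This limit, a point of the model with $d=0$, has $\bar D>0$ and $\bar D\ge\bar\Theta^2/2$.

But at $d=0$, Eq. (13) reads
$$\tfrac12\bar\Theta^2-\bar D=\tfrac12\mathbb E(|\bar S|-1)^2 .$$
So $|\bar S|=1$ almost surely. Then $|\bar x|^2+\bar r^2=1$ and $1=\mathbb E\bar S^4=3-2\sum_k\bar x_k^4$. This forces $\bar x=\mathbf e_1$ and $\bar r=0$, hence $\bar D=0$, a contradiction. ∎

## VI. Parallel processing performances

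### A. The case $0<d<1/2$

We prove Theorem 2. Let $x\in\mathcal X$. By the symmetry of $Z$ and (16),
$$0\le\mathbb E|S+Z|-\mathbb E|S|=\mathbb E(|Z|-|S|)_+\le C\varepsilon(\varepsilon+\Theta).$$
Proposition 3 then gives $\Psi\le P_*-\kappa\Theta^2+C\varepsilon(\varepsilon+\Theta)$. Therefore
$$\Psi(x,r)\ge P_*\quad\Longrightarrow\quad\Theta\le C\varepsilon. \tag{18}$$

Write $\lambda=(s,a,T)$ and $\mathcal E(\lambda)=\sup\Psi-P_*$. By symmetry, the supremum is the same over $x\in\ell^2$ and over $x\in\mathcal X$. We have $s^2/2\le\mathcal E\le C\varepsilon^2$, where the lower bound comes from $(x,r)=(m^*,s)$.

At points satisfying (18), the probability in (8) is at most $C\varepsilon$, by (16) applied to $(x,0)$. Hence
$$P_*+\mathcal E-C\varepsilon^3\le\max F\le P_*+\mathcal E. \tag{19}$$
Also, $\max F\ge\Psi(m^*,0)\ge P_*$. To an equilibrium profile $x$ we associate a maximizer $r$ of $\Psi(x,\cdot)$. Since $\Psi(x,r)\ge F(x)=\max F$, we obtain
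$$\Theta\le C\varepsilon,\qquad\Psi(x,r)\ge P_*+\mathcal E-C\varepsilon^3. \tag{20}$$

In particular, $x_1=p+O(\varepsilon)$. The bound of Theorem 1 is then at least $(p/2-O(\varepsilon))s^2$. As $p>1/2$, every nonzero entry is at least $s/2$ when $\varepsilon$ is small.

Since $x_{K+1}=0$, Eq. (20) gives $pd^K\le C\varepsilon$, which is the lower bound in (3). For $n=\lceil\log(1/\varepsilon)/\log(1/d)\rceil$ it gives $\sum_{k>n}x_k^2\le C\varepsilon^2$. At most $4C\varepsilon^2/s^2$ of these entries are nonzero, which is the upper bound.

It remains to construct $\mathcal G$. Conditioning on $\xi_1$ and writing $x=(x_1,x')$, we find the exact recursion
$$\Psi_\lambda(x,r)-P_*=d^2\big[\Psi_{\lambda/d}(x'/d,r/d)-P_*\big]-\tfrac12(x_1-p)^2+2p\,\mathbb E(R_1+Z-x_1)_+ .$$
The last term is nonnegative, so the choice $x_1=p$ gives $\mathcal E(\lambda)\ge d^2\mathcal E(\lambda/d)$. At points satisfying (18), the last term is at most $C\,\mathbb E(V_1+Z)^4\le C\varepsilon^4$, by (14). Thus
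$$0\le\mathcal E(\lambda)-d^2\mathcal E(\lambda/d)\le C\varepsilon^4 .$$
It follows that
$$\mathcal G(\lambda)=\lim_{n\to\infty}d^{-2n}\mathcal E(d^n\lambda) \tag{21}$$
exists, has the stated bounds and scaling, and satisfies $0\le\mathcal G-\mathcal E\le C\varepsilon^4$. Together with (19) and Proposition 1, this proves (4). ∎

These constants depend on $d$ only through lower bounds on $\kappa$ and $\rho$. They are therefore uniform for small $d$.

### B. The case of small dilution

We prove Theorem 3, so now $a=T=0$ and $\varepsilon=s$. Write $s=\sigma d^n$ with $n\ge1$ and $\sqrt d\le\sigma\le1/\sqrt d$. For an equilibrium profile and its associated $r$, put
$$q=(r-s)/d^n,\qquad q_0=\sqrt{2/\pi}.$$

**Lemma 4.** *There are $M\ge3$ and $c,d_0>0$ such that, for $d\le d_0$:*

*(i) $K\in\{n,n+1\}$, with $K=n+1$ if $\sigma\le1/M$ and $K=n$ if $\sigma\ge M$;*

*(ii) if $1/(2M)\le\sigma\le2M$, then $q\ge q_0-c$ when $K=n$, and $q\le q_0-2c$ when $K=n+1$.*

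*Proof.* By (20), $|x_{n+1}-pd^n|\le Cs$. Fix $M\ge3$ so large that $x_{n+1}>0$ when $\sigma\le1/M$, and define $3c=q_0-2\varphi(1/(2+4M))$. It suffices to verify the assertions along a subsequence of an arbitrary sequence with $d\to0$. We may assume $\sigma\to\sigma_0\in[0,\infty]$.

Set $j=n$ if $\sigma_0>0$, and $j=n+1$ otherwise. Then
$$d^{j-1}/s\to\infty,\qquad d^j/s\to t<\infty,$$
where $t=1/\sigma_0$ in the first case and $t=0$ in the second. By (20), $x_j>0$ eventually, and the tails $((x_{j+1},x_{j+2},\dots),r)/s$ are bounded. Let $(\bar x,\bar r)$ be a limit as in (17).

By (15), the indices $l\ne j+1$ contribute $o(s^2)$ to $D$. Eq. (13) therefore gives
$$\limsup\frac{\Psi(x,r)-P_*}{s^2}\le J(\bar x,\bar r):=t\,\mathbb E|\bar S|-\tfrac12(|\bar x|^2+\bar r^2+t^2)+\bar r,$$
where $\bar S=\sum_k\bar x_k\epsilon_k+\bar rG$ and the $\epsilon_k$ are independent signs. Conversely, take any pair $(y,r')$. The trial point $((m_1^*,\dots,m_j^*,sy),sr')$ in (13) gives $\liminf\mathcal E/s^2\ge J(y,r')$. Since $s\to0$, Eq. (20) shows that $(\bar x,\bar r)$ maximizes $J$.

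If $t=0$, the maximizer is $(0,1)$. If $t>0$, then $\bar r\ge1$, because $\mathbb E|\bar S|$ is nondecreasing in $\bar r$. We now use concavity in the squared field, as in [7]. The function $y\mapsto\mathbb E|\sqrt y+\bar rG|$ has the strictly decreasing derivative $\mathbb P(\bar r|G|<\sqrt y)/(2\sqrt y)$. By Jensen's inequality, replacing $\bar x$ by $|\bar x|\mathbf e_1$ strictly increases $J$ unless $\bar x_2=0$. So $\bar x_2=0$, and stationarity gives
$$\bar x_1=t\,\mathbb P(\bar r|G|<\bar x_1),\qquad\bar r=1+2t\,\varphi(\bar x_1/\bar r). \tag{22}$$
Up to scaling, these are the zero-noise equations of Amit, Gutfreund and Sompolinsky [17].

Nonzero entries of $x$ are at least $s/2$. Hence, eventually, either $K=j$ and $\bar x_1=0$, or $K=j+1$ and $1/2\le\bar x_1\le t$. In particular $K=j$ when $t<1/2$. This proves (i).

In the range of (ii), we have $j=n$ and $q\to(\bar r-1)/t=2\varphi(\bar x_1/\bar r)$. This limit is $q_0$ in the first alternative. In the second, $\bar x_1/\bar r\ge1/(2+4M)$, so the limit is at most $q_0-3c$. ∎

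*Proof of Theorem 3.* Decrease $d_0$ so that $2M\le d_0^{-1/2}$, and fix $d\le d_0$. We drop the arguments $a=T=0$ from $\mathcal E$ and $\mathcal G$. Write $\mathbb E|S|=\sup_{|f|\le1}\mathbb EfS$ and optimize first over $x\in\ell^2$ and $r\in\mathbb R$. This gives
$$P_*+\mathcal E(s)=\sup_f\Big\{\tfrac12\sum_k(\mathbb Ef\xi_k)^2+\tfrac12\big(s+\sqrt p\,\mathbb EfG\big)^2\Big\}.$$
So $\mathcal E(s)-s^2/2$ is convex. By (21), so is $\Gamma(\sigma)=\mathcal G(\sigma)-\sigma^2/2$.

Since $\Psi$ is affine in $s$, Eq. (20) implies, for every $s'>0$,
$$\mathcal E(s')\ge\mathcal E(s)+(s'-s)r-Cs^3 .$$
Divide by $d^{2n}$ and let $n\to\infty$ with $\sigma\to\sigma_0$. Every limit point of $q$ is then a subgradient of $\Gamma$ at $\sigma_0$.

Consider the points of $[1/(2M),2M]$ at which $\Gamma'$ exists. By Lemma 4, at each of them either $\Gamma'\le q_0-2c$ or $\Gamma'\ge q_0-c$. The first alternative holds below $1/M$ and the second above $M$. As $\Gamma'$ is nondecreasing, it jumps across the gap at a unique point $s_*\in[1/M,M]$.

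If $\sigma_0<s_*$, all subgradients are at most $q_0-2c$, so Lemma 4 gives $K=n+1$ eventually. If $\sigma_0>s_*$, all are at least $q_0-c$, so $K=n$ eventually. This holds along every convergent sequence of values of $\sigma$, hence uniformly for $|\sigma/s_*-1|\ge\gamma$. Joining the ranges for $n$ and $n-1$ gives the plateau $K=n$, and Lemma 4(i) covers the windows. The corner at $s_*$ is repeated at every $s_*d^n$ by scaling. ∎

### C. The case $1/2\le d<2/3$

We prove Theorem 4. By the central limit theorem, the Gaussian term of $S$ can be imitated by many small entries, so $\sup\Psi_0=\sup_x\Psi_0(x,0)$. By (8), an equilibrium profile and its associated $r$ satisfy $\Psi(x,r)\ge\sup\Psi_0\ge0$. Hence $|x|$ and $r$ are bounded, and
$$\Psi_0(x,r)\ge\sup\Psi_0-C\varepsilon. \tag{23}$$

We first bound $r$. Let $y=\theta r^2$, with $\theta$ a constant so small that $y\le r/2$. Add an entry $y$ to $x$, and replace $r$ by $\sqrt{r^2-y^2}$. Since $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$, this changes $\Psi_0$ by
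$$\frac2\pi\int_0^\infty\Phi(t)\,\big[e^{-py^2t^2/2}-d-p\cos(yt)\big]\frac{dt}{t^2},$$
where $\Phi$ is the characteristic function of $S_x+\sqrt{p(r^2-y^2)}\,G$.

Because $d\ge1/2$, we have $0\le\Phi(t)\le e^{-3pr^2t^2/8}$. Also $\Phi\ge1/2$ on a fixed neighbourhood of $0$. Because $p>1/3$, the bracket is at least $c(yt)^4$ for $yt\le c_0$, so this range contributes at least $cy^4$. The rest is at most $Cye^{-c/(\theta y)}\le C\theta^3y^4$ in absolute value. For small $\theta$ the gain is therefore at least $c'r^8$. By (23), $r\le C\varepsilon^{1/8}$.

Now suppose $K<\infty$, and instead add an entry $y=pd^K$ while keeping $r$. With probability $d^K$ all the retrieved patterns are blank. So the gain is
$$p\,\mathbb E(y-|S|)_+-y^2/2\ \ge\ pd^K(y-r)-y^2/2\ =\ y^2/2-yr .$$
By (23), $pd^K\le C\varepsilon^{1/8}$, which is the claim. ∎

## VII. Summary and outlooks

For $0<d<2/3$, any positive load leaves only finitely many strategies in parallel operation. At zero noise their number diverges as the load vanishes, through infinitely many jumps of the overlaps. For $d<1/2$, the surviving strategies follow the parallel ansatz down to overlaps of order $\varepsilon$.

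The results also quantify the damage done by lymphocytosis. If a fraction $f$ of the B-clones has reference size $b_0$, then $b^2=\alpha fb_0^2$ and
$$s^2=\alpha\,(1-d+fb_0^2).$$
In the range of Theorem 2, with $a+T=O(s)$, lymphocytosis therefore multiplies the load by $1+fb_0^2/(1-d)$. This holds both in the count (3) and in the leading correction (4) to the pressure. In the range of Theorem 3, each increase of $s$ by a factor $1/d$ costs exactly one strategy, away from the transition windows. The corners of $\mathcal G$ then show that $\mathcal G(s,0,0)/s^2$ is a nonconstant periodic function of $\log s$.

Several questions remain. The constants $\kappa$ and $d_0$ come from compactness arguments and are not explicit, and we do not know whether the single-step staircase persists for all $d<1/2$. For $1/2\le d<2/3$ we have not proved a logarithmic upper bound to match Theorem 4. Finally, all our statements concern equilibrium, and metastable states may retrieve a different number of patterns.

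## Appendix: Proof of Proposition 1

Fix $0<\delta<1$. Let $\psi$ be smooth and even, with $\psi(0)=0$ and $0\le\psi''\le1$. Let $\psi''$ equal $1$ on $[-\delta,\delta]$ and vanish outside $[-2\delta,2\delta]$. Then
$$0\le\psi(t)\le2\delta|t|,\qquad|\psi'(t)|\le\min(|t|,2\delta),\qquad0\le t^2/2-\psi(t)\le t^4/(2\delta^2).$$
Define $\tilde F_H(x)$ as $F_H(x)$, with $\frac12|g+A|^2$ replaced by $\sum_\mu\psi(m_\mu+A_\mu)$. The ternary patterns in $m$ are independent of those in $\mathbf S_x$.

*Step 1: comparison.* We claim that
$$\limsup_H\sup_x|\tilde F_H(x)-F_H(x)|\le\chi(\delta),\qquad\text{where }\chi(\delta)\to0\text{ as }\delta\to0. \tag{24}$$
Pressures at noise $T$ and at zero noise differ by at most $T\log2$, so we may assume $T>0$.

Interpolate the pattern matrix by $\Xi=\sqrt t\,\xi+\sqrt{1-t}\,W$, and put $v=\Xi^{\mathsf T}h/H+A$. Let $\omega$ be the Gibbs average, and let $\partial$ be the derivative in the entry $(i,\mu)$. Direct differentiation gives
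$$|\partial^3\mathcal P|\le C_T\,\delta\big(H^{-1}\omega(v_\mu^2)+H^{-2}\big)+C_\delta H^{-3}.$$
Changing this entry by at most $2$ changes $v_\mu$ by at most $2/H$, and the Gibbs weights by a bounded factor. So the bound, with larger constants, holds uniformly over such changes.

The entries of $\xi$ and $W$ have the same first two moments. Taylor expansion in $\xi_i^\mu$ and Gaussian integration by parts in $W_{i\mu}$ therefore give
$$\Big|\frac{d}{dt}\mathbb E\mathcal P\Big|\le C\sum_{i,\mu}\mathbb E\sup|\partial^3\mathcal P|\le C_T\,\delta\Big(\mathbb E\max_h|v|^2+\frac BH\Big)+o(1).$$
The operator norm bound makes the right side $O(\delta)+o(1)$, uniformly in $x$.

It remains to remove the truncation in the Gaussian model. Let $O$ be a uniformly random orthogonal matrix fixing $\nu$. The law of $W$ is invariant under $W\mapsto WO$, and for every vector $v$,
$$\mathbb E_O\sum_\mu(O^{\mathsf T}v)_\mu^4\le C|v|^4\big(\max_\mu\nu_\mu^2+1/B\big).$$
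Thus $\mathbb E_O\sum_\mu\psi((O^{\mathsf T}v)_\mu)\ge|v|^2/2-o(1)|v|^4$. Since $\mathcal P$ is convex, Jensen's inequality shows that the truncation lowers the mean Gaussian pressure by only $o(1)$. This proves (24).

*Step 2: lower bound.* Let $x$ be supported on the first $n$ coordinates. In (2), use $t^2/2\ge x_kt-x_k^2/2$ for the first $n$ patterns, and $t^2/2\ge\psi(t)$ for the others. Restoring $n$ fresh patterns to the truncated sum costs at most $4n\delta$. Hence
$$\liminf P_H\ge F(x)-4n\delta-\chi(\delta).$$
Let $\delta\to0$ and use the continuity of $F$. This gives $\liminf P_H\ge\sup F$.

*Step 3: upper bound.* Let $x$ be in the support of the limiting law. The operator norm bound gives $x\in\mathcal X$. Take $n$ with $x_{n+1}<\delta/2$, let $x^{(n)}$ be the truncation of $x$ to its first $n$ entries, and put
$$\mathcal U=\Big\{y:\ \sum_{k\le n}(y_k-x_k)^2<\delta,\ \ y_{n+1}<\delta/2\Big\}.$$
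Suppose $H$ is large and $x(h)\in\mathcal U$. Then there are distinct indices $\mu_1,\dots,\mu_n$ and signs $\epsilon_1,\dots,\epsilon_n$ such that
$$u(h)\le\sum_{k\le n}\big(x_k\epsilon_km_{\mu_k}-x_k^2/2\big)+\sum_{\mu\notin\{\mu_1,\dots,\mu_n\}}\psi(m_\mu+A_\mu)+a\langle\eta,h\rangle+\delta .$$
There are at most $(2B)^n$ choices of indices and signs. For each, the right side has mean pressure at most $\tilde F_H(x^{(n)})+\delta$, because $\psi\ge0$. By concentration and a union bound, the pressure restricted to $\{x(h)\in\mathcal U\}$ is at most $F(x^{(n)})+\chi(\delta)+2\delta$ with probability tending to one.

On the other hand, $\mathcal U$ is an open neighbourhood of a point of the support. So, with probability bounded below, its Gibbs weight is bounded below. On that event, the restricted and full pressures differ by $O(1/H)$. Concentration of the full pressure now gives
$$\limsup P_H\le F(x^{(n)})+\chi(\delta)+2\delta .$$
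Let $n\to\infty$ and then $\delta\to0$. With Step 2, we obtain $\lim P_H=F(x)=\sup F$. ∎
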